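# Counting saturated measurements: a short proof of signal recovery from clipped Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

A saturating sensor discards the magnitude of its largest inputs, so distinct signals may produce the same data. Sechaud, Jacques, Abry and Tachella (2026) state that this is exponentially unlikely for Gaussian measurements of small signals in a cone of low box-counting dimension. Their argument imports a restricted isometry theorem and an embedding theorem. This work gives a proof of about one page that imports neither. The idea is to count saturated entries through the total amount by which the measurements exceed a fixed level, a quantity whose exponential moment is a single Gaussian integral. We keep the stated conditions on the radius and on the number of measurements, and obtain the explicit failure probability $2e^{-m/8}$. The proof also closes a gap in the original argument, which loses a constant factor in the number of measurements.

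## 1 Introduction

Sensors with a limited range, such as microphones and cameras, give rise to nonlinear inverse problems. A standard model for their analysis is

$$y=\eta(Ax),\tag{1}$$

where the signal $x$ lies in a set $\mathcal X\subseteq\mathbb R^n$, the matrix $A\in\mathbb R^{m\times n}$ is Gaussian, and $\eta$ clips each entry to an interval $[-\mu,\mu]$. No reconstruction method, learned or otherwise, can be exact unless $y$ determines $x$.

Sechaud et al. (2026) address this question in their study of self-supervised declipping. Their main theorem asserts that (1) is injective, with high probability, on the part of a low-dimensional cone lying within an explicit radius. The difficulty is to show that *every* such signal leaves enough entries unsaturated. They do so through a two-sided uniform estimate of $\|Ax\|_1$.

Here we use a one-sided estimate of a smaller quantity, which ignores the entries that are too small to saturate. This brings three benefits:

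- The proof consists of two short lemmas, both proved in full. Its only probabilistic tools are Markov's inequality, the union bound and Fubini's theorem.
- The constants are explicit: $2e^{-m/8}$ replaces $12e^{-Cm}$.
- The theorem is obtained with the stated number of measurements, a regime in which the original $\ell_1$ estimate can fail.

Section 2 discusses earlier work and the ideas borrowed from it. Section 3 states the theorem and compares the two arguments. The complete proof is in Appendix A.

## 2 Related work

### 2.1 Recovery from saturated measurements

Laska et al. (2011) show that sparse signals can be recovered after rejecting the saturated measurements. Foucart and Needham (2016) prove exact recovery of sparse vectors of small magnitude from clipped Gaussian data. Sechaud et al. (2026) extend uniqueness to general low-dimensional cones, and theirs is the only earlier proof of that result that we know. We keep the overall plan of these works: bound the number of saturated entries, then invert the remaining rows.

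Alharbi et al. (2025) characterize the frames that allow declipping on a Euclidean ball. As in the proof of their Theorem 2.1, we use the fact that two vectors with the same clipped image agree wherever one of them is unsaturated. Abdalla et al. (2025) prove stability estimates for the ball and for sparse and effectively sparse vectors, including under heavy saturation. Those estimates concern specific signal sets and have unspecified constants in the number of measurements.

### 2.2 Linear embeddings of low-dimensional sets

A generic linear map is injective on a set once its number of rows exceeds twice the box-counting dimension of the set (Mañé, 1981; Sauer et al., 1991; Robinson, 2010). Lemma 1 is a case of this known fact. We prove it by the dimension count familiar from Whitney's embedding theorem.

Puy et al. (2017) obtain restricted isometries from covering numbers by chaining, a method due to Kolmogorov and Dudley (see Vershynin, 2018, Chapter 8). The recursion in Lemma 2 is an elementary form of chaining. Bounding an indicator by a hinge function is also a classical device (see, e.g., Bentkus, 2004). Our contribution is to combine them, with a hinge and a sequence of scales that fit the hypotheses of the theorem.

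## 3 Analysis for signal recovery

### 3.1 Problem formulation

Fix $\mu>0$ and let $\eta(t)=\max(-\mu,\min(t,\mu))$ act entrywise. The entry $(Ax)_i$ is *saturated* if $|(Ax)_i|\ge\mu$. Logarithms are natural, and $t_+=\max(t,0)$.

**Definition 1.** A set $\mathcal X\subseteq\mathbb R^n$ is a *cone* if $t\mathcal X=\mathcal X$ for every $t>0$. Its set of directions and its truncation at radius $R$ are

$$S_{\mathcal X}=\{x/\|x\|_2 : x\in\mathcal X,\ x\neq0\},\qquad \mathcal X_R=\{x\in\mathcal X:\|x\|_2<R\}.$$

We assume that $S_{\mathcal X}$ is nonempty, since otherwise there is nothing to recover.

**Definition 2.** An *$\epsilon$-net* of $S_{\mathcal X}$ is a subset $Q\subseteq S_{\mathcal X}$ such that each point of $S_{\mathcal X}$ is at Euclidean distance at most $\epsilon$ from some point of $Q$. The *covering number* $N(\epsilon)$ is the least size of an $\epsilon$-net.

### 3.2 Signal recovery

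**Theorem 1.** *Let $\mathcal X\subseteq\mathbb R^n$ be a cone, and let $k>0$ and $\epsilon^*\in(0,1/2)$ satisfy*

$$N(\epsilon)\le\epsilon^{-k}\quad\text{for all }0<\epsilon<\epsilon^*.\tag{2}$$

*Let $A\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1)$ entries. If*

$$m\ge k\log(1/\epsilon^*)\qquad\text{and}\qquad 0<R<\mu\Big(\frac12-\frac{k+1}{m}\Big),\tag{3}$$

*then $x\mapsto\eta(Ax)$ is injective on $\mathcal X_R$ outside an event of probability at most $2e^{-m/8}$.*

This contains Theorem 1 of Sechaud et al. (2026), with $C=1/8$. Their statement writes $N_{\mathcal X}$ for the covering number of $S_{\mathcal X}$. It also requires the upper box-counting dimension of $S_{\mathcal X}$ to be strictly less than $k$, which we do not need.

The proof rests on the *excess*

$$F(y)=\sum_{i=1}^m(|y_i|-1)_+ .\tag{4}$$

We show that, with high probability, $F(Az)\le m+2k$ for all $z\in S_{\mathcal X}$. For a signal $x\in\mathcal X_R$ with direction $z$, each saturated entry of $Ax$ contributes more than $\mu/R-1$ to $F(Az)$. The radius condition in (3) gives

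$$\frac{\mu}{R}-1>\frac{m+2k+2}{m-2k-2}>0.\tag{5}$$

Hence fewer than $m-2k-2$ entries saturate. More than $2k+2$ linear measurements remain, and these determine $x$.

For comparison, the original argument proves a sub-Gaussian increment bound for $\|Ax\|_1$ and passes it to the restricted isometry theorem of Puy et al. (2017, Theorem II.2). It then intersects the unsaturated index sets of two signals and invokes the embedding theorem of Robinson (2010, Theorem 4.3). Here one integral and one geometric series replace the first two steps. The intersection is unnecessary, and a volume count replaces the last step.

**Remark 1.** Rescaled to unit variance, Corollary 2.1 of Sechaud et al. (2026) asserts that $\|Az\|_1\le m$ on $S_{\mathcal X}$ with probability at least $1-6e^{-Cm}$ whenever $m\ge k\log(1/\epsilon^*)$. Its derivation requires $m\ge 8C_1k\log(1/\epsilon^*)$, where $C_1$ is the constant of Puy et al. The following example, which is not used in our proof, shows that this factor cannot simply be dropped.

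**Example 1.** Take $k=1$, $\epsilon^*=e^{-m}$ and $n=\lfloor e^m\rfloor$, and let $\mathcal X$ be the union of the positive coordinate half-axes. Then $S_{\mathcal X}$ is the standard basis, (2) holds, and $m=k\log(1/\epsilon^*)$. The entries of a column of $A$ sum to an $\mathcal N(0,m)$ variable, so the $\ell_1$ norm of that column exceeds $m$ with probability at least $e^{-m/2-o(m)}$. The columns are independent. Therefore the probability that $\|Az\|_1\le m$ for all $z\in S_{\mathcal X}$ is at most $\exp(-e^{m/2-o(m)})$, which tends to $0$.

## 4 Conclusion

We have proved the recovery theorem of Sechaud et al. (2026) by elementary means, under its stated hypotheses and with explicit constants. A uniform upper bound on the excess guarantees enough unsaturated measurements, and a volume count shows that they determine the signal. Like the original theorem, the result concerns uniqueness and makes no claim about stability under noise.

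## References

P. Abdalla, D. Freeman, J. P. G. Ramos and M. A. Taylor. On sharp stable recovery from clipped and folded measurements. arXiv:2506.20054, 2025.

W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson and N. L. Randrianarivony. Declipping and the recovery of vectors from saturated measurements. *Journal of Fourier Analysis and Applications*, 31(5), Paper 62, 2025.

V. Bentkus. On Hoeffding's inequalities. *Annals of Probability*, 32(2):1650–1673, 2004.

S. Foucart and T. Needham. Sparse recovery from saturated measurements. *Information and Inference*, iaw020, 2016.

J. N. Laska, P. T. Boufounos, M. A. Davenport and R. G. Baraniuk. Democracy in action: quantization, saturation, and compressive sensing. *Applied and Computational Harmonic Analysis*, 31(3):429–443, 2011.

R. Mañé. On the dimension of the compact invariant sets of certain non-linear maps. In *Dynamical Systems and Turbulence, Warwick 1980*, Lecture Notes in Mathematics 898. Springer, 1981.

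G. Puy, M. E. Davies and R. Gribonval. Recipes for stable linear embeddings from Hilbert spaces to $\mathbb R^m$. *IEEE Transactions on Information Theory*, 63(4):2171–2187, 2017.

J. C. Robinson. *Dimensions, Embeddings, and Attractors*. Cambridge University Press, 2010.

T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65:579–616, 1991.

V. Sechaud, L. Jacques, P. Abry and J. Tachella. Learning to reconstruct from saturated data: audio declipping and high-dynamic range imaging. arXiv:2602.22279, February 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix: Proof of Theorem 1

We work under the hypotheses of the theorem. Note that (3) forces $m>2k+2$. The first lemma shows that more than $2k+2$ linear measurements determine a signal, and the second bounds the excess.

**Lemma 1.** *If $d>2k+2$, a matrix $B\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1)$ entries is almost surely injective on $\mathcal X_R$.*

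*Proof.* Let $D$ be the closure of $\mathcal X_R-\mathcal X_R$. Multiplying a minimal $\delta$-net of $S_{\mathcal X}$ by a grid of mesh $\delta$ in $[0,R]$, we cover $\mathcal X_R$ by $O(\delta^{-k-1})$ balls of radius $O(\delta)$ as $\delta\to0$. Thus $D$ is covered by $O(\delta^{-2k-2})$ balls of radius $O(\delta)$. Any Lipschitz image in $\mathbb R^d$ of a subset of $D$ therefore has outer volume $O(\delta^{d-2k-2})$, and so is a null set.

The set $D\setminus\{0\}$ is the countable union of the compact sets

$$K=\{w\in D:|w_l|\ge1/q\},\qquad 1\le l\le n,\quad q=1,2,\dots$$

Fix one of them, and let $b_1,\dots,b_n$ be the columns of $B$. For $w\in K$, the equation $Bw=0$ reads

$$b_l=-\sum_{i\ne l}\frac{w_i}{w_l}\,b_i .$$

Condition on the columns other than $b_l$. The right-hand side is then a Lipschitz function of $w\in K$, so its range is a null set. The independent Gaussian vector $b_l$ almost surely avoids this set. Hence, almost surely, $Bw\ne0$ for all $w\in D\setminus\{0\}$. ∎

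**Lemma 2.** *With probability at least $1-2e^{-m/8}$, we have $F(Az)\le m+2k$ for all $z\in S_{\mathcal X}$.*

*Proof.* **One direction.** Let $g\sim\mathcal N(0,1)$, with density $\varphi$. Since $e^{2(t-1)}\varphi(t)=\varphi(t-2)$ and $\mathbb P(|g|\le1)<0.69$,

$$\mathbb E\,e^{2(|g|-1)_+}=\mathbb P(|g|\le1)+2\,\mathbb P(g\ge-1)=1+2\,\mathbb P(|g|\le1)<2.38<e^{7/8}.$$

For a fixed unit vector $v$, the entries of $Av$ are independent copies of $g$. Markov's inequality applied to $e^{2F(Av)}$ gives

$$\mathbb P\big(F(Av)>jm\big)\le e^{7m/8-2jm}\qquad(j\ge1).\tag{6}$$

**Countably many directions.** Put $\epsilon=e^{-m/k}$, so that $\epsilon\le\epsilon^*$ by (3). Since $N$ is nonincreasing, (2) also holds at $\epsilon^*$. For each $j\ge1$ we may therefore fix an $\epsilon^j$-net $Q_j$ of $S_{\mathcal X}$ with $|Q_j|\le e^{jm}$. For $j\ge2$, write each $z\in Q_j$ as

$$z=z'+t\,v_{j,z},\qquad z'\in Q_{j-1},\quad 0\le t\le\epsilon^{j-1},\quad\|v_{j,z}\|_2=1.\tag{7}$$

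For $z\in Q_1$, set $v_{1,z}=z$. These choices do not depend on $A$. By (6), the inequalities

$$F(Av_{j,z})\le jm\qquad(j\ge1,\ z\in Q_j)\tag{8}$$

all hold outside an event of probability at most

$$\sum_{j\ge1}e^{jm}\,e^{7m/8-2jm}=\frac{e^{-m/8}}{1-e^{-m}}\le2e^{-m/8}.$$

**All directions.** Assume (8) and let $M_j=\max_{z\in Q_j}F(Az)$, so that $M_1\le m$. From (4) we have $F(y+y')\le F(y)+\|y'\|_1$ and $\|y\|_1\le m+F(y)$. Combining these with (7) and (8) gives

$$M_j\le M_{j-1}+(j+1)\,m\,\epsilon^{j-1}\le M_{j-1}+m\,(3\epsilon)^{j-1}\qquad(j\ge2).$$

Since $m/k>2$ and $e^s\ge3s$ for $s\ge2$, we have $3\epsilon\le k/m\le1/2$. Hence, for every $j$,

$$M_j\le m+m\sum_{i\ge1}(k/m)^i\le m+2k.$$

The union of the $Q_j$ is dense in $S_{\mathcal X}$ and $z\mapsto F(Az)$ is continuous, so the bound holds on all of $S_{\mathcal X}$. ∎

*Proof of Theorem 1.* For $I\subseteq\{1,\dots,m\}$, let $A^I$ consist of the rows of $A$ indexed by $I$. There are finitely many such sets, so by Lemma 1, almost surely every $A^I$ with $|I|>2k+2$ is injective on $\mathcal X_R$. Fix a matrix $A$ that has this property and satisfies the conclusion of Lemma 2. This excludes an event of probability at most $2e^{-m/8}$.

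Suppose that $\eta(Ax)=\eta(Au)$ for distinct $x,u\in\mathcal X_R$. By symmetry we may assume $x\ne0$. Put $z=x/\|x\|_2$ and $I=\{i:|(Ax)_i|<\mu\}$. For $i\notin I$ we have $|(Az)_i|>\mu/R$, and therefore

$$(m-|I|)\Big(\frac\mu R-1\Big)\le F(Az)\le m+2k.$$

By (5), this implies $m-|I|<m-2k-2$, that is, $|I|>2k+2$.

A value in $(-\mu,\mu)$ has exactly one preimage under $\eta$, so $A^Ix=A^Iu$. This contradicts the injectivity of $A^I$ on $\mathcal X_R$. ∎
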